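\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Degraded Broadcast Channel with Side Information, Confidential Messages and Finitely Many Rounds of Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how often noiseless feedback must be sent in order to obtain its secrecy gain. The channel is a finite, physically degraded broadcast channel with side information at the encoder, one confidential message and no common message. Transmission consists of $r$ rounds of prescribed lengths, and the non-degraded output is fed back only between rounds.

For causal side information we determine the secrecy capacity for every $r$. If feedback helps at all, no finite $r$ attains the full-feedback capacity, and we find the exact exponent of the gap. When the full-feedback capacity is a nondegenerate compromise between transmission rate and key rate, the gap is asymptotic to an explicit constant times $\pi^2/r^2$.

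With noncausal side information the encoder can borrow key from future states. We give a lower bound that is tight when the non-degraded receiver knows the state. Without that knowledge, we still give necessary and sufficient conditions for feedback to help and for finitely many rounds to suffice, provided that the degrading channel has an output reachable from every input and the capacity is below the largest key rate. In a binary example, causal and noncausal side information are equally good without feedback and with full feedback, yet one needs infinitely many rounds and the other needs two.
\end{abstract}

\section{Introduction}

Wyner \cite{Wy} found the secrecy capacity of the degraded wiretap channel, and Csisz\'ar and K\"orner \cite{CK} treated general broadcast channels with confidential messages. Ahlswede and Cai \cite{AC} showed that feedback of the legitimate output $Y$ can raise the secrecy capacity even when the other output $Z$ is physically degraded. The reason is that $Y$ then yields a key of rate $H(Y|Z)$. Their idea has been extended to rate-limited feedback \cite{AFJK}, generalized feedback \cite{BPS} and delayed feedback on Markov channels \cite{DML}.

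Coding with a state $V$ known at the encoder goes back to Shannon \cite{Sh} and to Gel'fand and Pinsker \cite{GP}. Steinberg \cite{St} studied it on the degraded broadcast channel. Secret messages and keys were studied in \cite{CV,KDW,PER,Bu} for noncausal side information and in \cite{CE,HS} for causal side information. Dai, Vinck, Zhuang and Luo \cite{DVZL} combined side information with feedback; see also \cite{CC}. Without a common message, their results give the secrecy capacity in both cases. It is the largest value of the smaller of two rates, the transmission rate and the key rate $H(Y|Z)$.

The codes of \cite{AC,DVZL} use the feedback only at the ends of blocks, and let the number of blocks grow without bound. Is this necessary, what is lost with $r$ blocks, and does knowledge of future states change the answer? Achievable rates for repeated transmissions over a two-way wiretap channel appear in \cite{QCVT}, but we know of no converse for the secrecy capacity that depends on the number of feedback rounds.

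Let $C_r$ be the secrecy capacity with $r$ rounds, and $C$ that with full feedback. We prove the following.
\begin{itemize}
\item With causal side information, $C_r$ is a single-letter maximum of a minimum over $r+1$ cuts in time (Theorem \ref{T3}). Either $C_1=C$, or $C_r<C$ for all $r$. In the latter case we find $\lim(C-C_r)^{1/r}$. If moreover the weighted sum of the two rates has a unique, interior, quadratic minimum in the weight, we find $\lim r^2(C-C_r)$ (Theorem \ref{T4}).
\item With noncausal side information, each cut can gain a term $I(U;V)-I(U;Z)$ from the future. This gives $C_r$ exactly when $V$ is a function of $Y$ (Theorem \ref{T1}). Under the two assumptions of Theorem \ref{T2}, on the degrading channel and on the optimal weight, and if feedback helps, finitely many rounds suffice exactly when this term can be positive and key is in surplus at the optimum.
\end{itemize}
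The last statement does not require knowing $C_1$, for which no general single-letter formula is known in the noncausal case. A $1/r^2$ law in the number of rounds also occurs in a different problem, the information complexity of the AND function \cite{BGPW}.

All alphabets are finite and logarithms are binary. We write $Y_i^j=(Y_i,\dots,Y_j)$ and $Y^j=Y_1^j$. The binary entropy function is $h$, and $p*q=p(1-q)+q(1-p)$.

Section \ref{S2} defines the model, and Section \ref{S3} states the theorems. Section \ref{S4} contains binary examples, and Section \ref{S5} concludes. The proofs are in the appendices.

\section{The Model with $r$ Rounds}\label{S2}

\begin{definition}(\textbf{Channels})
The states $V_i$ are i.i.d.\ with law $p_V$. Channel 1 is a discrete memoryless channel $Q_1(y|x,v)$ whose output goes to receiver 1. Channel 2 is a discrete memoryless channel $Q_2(z|y)$ whose output goes to receiver 2.
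\end{definition}

\begin{definition}(\textbf{Encoder with $r$ rounds})
A code specifies times $0=t_0\le t_1\le\dots\le t_r=N$. Round $j$ consists of the $N_j=t_j-t_{j-1}$ times $t_{j-1}<i\le t_j$. The uniform message $S$, the private randomness $\Omega$ and $V^N$ are independent. In round $j$ the input is
\[
X_i=f_i(S,\Omega,V^N,Y^{t_{j-1}})\ \ \text{(noncausal)},\qquad
X_i=f_i(S,\Omega,V^i,Y^{t_{j-1}})\ \ \text{(causal)}.
\]
We write $\tilde V_j,\tilde Y_j,\tilde Z_j$ for the states and outputs of round $j$.
\end{definition}

\begin{definition}(\textbf{Secrecy capacity})
A rate $R$ is achievable if there are codes with $N\to\infty$ and $\liminf H(S)/N\ge R$ such that receiver 1 recovers $S$ from $Y^N$ with vanishing error probability and $I(S;Z^N)/N\to0$. The largest achievable rate is $C_r^{(n)}$ in the noncausal case and $C_r^{(c)}$ in the causal case.
\end{definition}

Thus $r=1$ means no feedback. We omit the superscript when the case is clear.

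Let $\mathcal P^{(n)}$ be the set of laws $P=p(u,k,v,x)Q_1(y|x,v)Q_2(z|y)$ with $V\sim p_V$. For such a law put
\begin{align*}
T&=I(U,K;Y)-I(U,K;V), & L&=H(Y|Z),\\
W&=I(U,K;Y)-I(U,K;Z), & A&=I(U;V)-I(U;Z),\\
a&=L-W=H(Y|U,K,Z)\ge0, & b&=T-W.
\end{align*}
Here $T$ is the transmission rate. The rates $A$, $W$ and $L$ measure the secrecy that a round supplies before it starts, while it runs, and after its output has been fed back.

Let $\mathcal P^{(c)}$ consist of the laws in which $U$ is independent of $V$, $X$ is a function of $(U,V)$, and $T\ge0$. For these laws $T=I(U;Y)-I(K;V|U,Y)$. \textbf{In the causal case we set $A=0$ by convention.}

By \cite[Theorems 5--7]{DVZL} with no common message, the secrecy capacity with feedback after every symbol is
\[
C=\max_P\min\{T,L\},
\]
with the maximum over the relevant class. We assume throughout that $C>0$, and call the maximizers \emph{optimal}. Put
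\[
E(\lambda)=\max_P\,[\lambda T+(1-\lambda)L],\qquad 0\le\lambda\le1 .
\]
Let $\lambda^*$ be the largest minimizer of the convex function $E$, and let $g(P)=C-\lambda^*T-(1-\lambda^*)L$.

Given a probability vector $\ell=(\ell_1,\dots,\ell_r)$ and laws $P_1,\dots,P_r$, write $T_i=T(P_i)$ and so on. The \emph{cuts} are
\begin{equation}\label{cuts}
c_0=\sum_i\ell_iT_i,\qquad
c_j=\sum_{i<j}\ell_iL_i+\ell_jW_j+\sum_{i>j}\ell_i(T_i+A_i),\quad 1\le j\le r.
\end{equation}
The following elementary facts are proved in Appendix \ref{AA}.

\begin{lemma}\label{L1}
In either class:
\begin{enumerate}
\item[(a)] The set of vectors $(p_Y,T,W,L,A)$ is compact.
\item[(b)] If laws are mixed and the mixing variable is adjoined to $U$, then $T$, $W$, $L$ and $T+A$ are at least their averages.
\item[(c)] $C=E(\lambda^*)$, so $g\ge0$. If $\lambda^*>0$, the optimal laws are those with $g=0$. They then share the same $p_Y$, the value $T=C$, and a value $L=L^*\ge C$; and $L^*=C$ if also $\lambda^*<1$.
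\item[(d)] If a continuous function $\phi$ of $(T,W,L,A)$ is negative wherever $g=0$, then $\phi\le Mg$ for some constant $M>0$.
\item[(e)] If all $P_j$ equal one law with $b>0$ and $A\ge0$, and $\beta=a/(b+A)$, then
\begin{equation}\label{geo}
\max_\ell\min_jc_j=\min\Big\{T,\ T+A-\frac{b+A}{1+\beta+\dots+\beta^{r-1}}\Big\}.
\end{equation}
\end{enumerate}
\end{lemma}

By (c), $C<\max L$ implies $\lambda^*>0$, and $C<\max T$ implies $\lambda^*<1$. Let $W^*$ and $A^*$ be the largest values of $W$ and $A$ among optimal laws, and put $b^*=C-W^*$. Moving $U$ into $K$ shows that $A^*\ge0$.

\section{The Secrecy Capacity with $r$ Rounds}\label{S3}

\subsection{The Model with Noncausal Side Information}

Theorem \ref{T1} is proved in Appendices \ref{AB} and \ref{AC}, and Theorem \ref{T2} in Appendix \ref{AD}.

\begin{theorem}\label{T1}
We have $C_r^{(n)}\ge\min_{0\le j\le r}c_j$ for every $\ell$ and all $P_1,\dots,P_r\in\mathcal P^{(n)}$ that satisfy $A\ge0$ and $I(K;Y|U)\ge I(K;V|U)$.

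If $V$ is a fixed function of $Y$, then $C_r^{(n)}=\max\min_jc_j$, where the maximum is over $\ell$ and $p_1(x|v),\dots,p_r(x|v)$, and
\begin{equation}\label{inf}
T=I(X;Y|V),\qquad W=I(X,V;Y|Z),\qquad A=H(V|Z).
\end{equation}
\end{theorem}

\begin{theorem}\label{T2}
In the noncausal case, assume that $\lambda^*>0$ and $\eta:=\sum_z\min_yQ_2(z|y)>0$. Then $C_1=C$ if and only if $b^*\le0$. Suppose that $b^*>0$, and put $\beta_*=(L^*-W^*)/(b^*+A^*)$.
\begin{enumerate}
\item[(i)] $C_r=C$ for some finite $r$ if and only if $A^*>0$ and $L^*>C$. Every such $r$ satisfies
\begin{equation}\label{need}
A^*(1+\beta_*+\dots+\beta_*^{r-1})\ge b^*+A^*.
\end{equation}
\item[(ii)] If $\lambda^*<1$, then $\liminf(C-C_r)^{1/r}\ge\beta_*$. In this case $\limsup(C-C_r)^{1/r}<1$ if and only if $A^*>0$.
\end{enumerate}
If one optimal law attains both $W^*$ and $A^*$, then (\ref{need}) is also sufficient for $C_r=C$, and in (ii) the limit exists and equals $\beta_*$.
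\end{theorem}

\begin{remark}
Two comments explain these results.
\begin{itemize}
\item The encoder selects the cloud centers $U$ for all rounds before transmission starts. Receiver 1 eventually decodes them, so the part hidden from receiver 2 can serve as key from the beginning.
\item $A$ is the negative of the common-message rate in \cite{St,DVZL}, so a layer with $A>0$ carries no common message there. Such a layer is also unnecessary in the message--key inner bound without feedback \cite[Remark 5]{Bu}, and it is unnecessary with full feedback. Its use appears between these two extremes.
\end{itemize}
\end{remark}

\subsection{The Model with Causal Side Information}

Theorem \ref{T3} is proved in Appendices \ref{AB} and \ref{AE}, and Theorem \ref{T4} in Appendix \ref{AF}.

\begin{theorem}\label{T3}
Let $F(\lambda,\lambda')=\max_{P\in\mathcal P^{(c)}}[L+\lambda b-\lambda'a]$. For every $r\ge1$,
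\begin{equation}\label{dual}
C_r^{(c)}=\max_{\ell,\ P_1,\dots,P_r\in\mathcal P^{(c)}}\ \min_{0\le j\le r}c_j
=\min_{0\le\lambda_0\le\dots\le\lambda_r\le1}\ \max_{1\le j\le r}F(\lambda_{j-1},\lambda_j).
\end{equation}
\end{theorem}

\begin{theorem}\label{T4}
In the causal case, assume that $C_1<C$. Then $a,b>0$ for every optimal law, and the following hold.
\begin{enumerate}
\item[(i)] $C_r<C$ for every $r$, $C_r\to C$, and
\[
\lim_{r\to\infty}(C-C_r)^{1/r}=\rho:=\min_{P\ \mathrm{optimal}}\frac{\min\{a,b\}}{\max\{a,b\}}.
\]
\item[(ii)] If $\lambda^*\in(0,1)$ is the only minimizer of $E$, then
\begin{equation}\label{integral}
\lim_{r\to\infty}\frac{b^*}{r}\int_0^1\frac{d\lambda}{E(\lambda)-C_r}=1 .
\end{equation}
If in addition $E(\lambda)=C+\frac\sigma2(\lambda-\lambda^*)^2+o((\lambda-\lambda^*)^2)$ with $\sigma>0$, then
\begin{equation}\label{pi}
\lim_{r\to\infty}r^2(C-C_r)=\frac{2\pi^2(b^*)^2}{\sigma}.
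\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
We add three comments.
\begin{itemize}
\item In (\ref{dual}) one may take $\mathcal U=\mathcal X^{\mathcal V}$ and $|\mathcal K|\le|\mathcal V|+1$. Thus $U$ is a Shannon strategy, and $K$ describes the state for use as a key. Achievable rates of this kind without feedback appear in \cite{PER,CE,HS}. The point of Theorem \ref{T3} is the dependence on $r$.
\item With $r$ equal blocks, the code of \cite{DVZL} gives up $C/r$, since its first block carries no confidential message. Under the hypotheses of (\ref{pi}), a fixed optimal law still loses $b/r$ even with the best round lengths, by (\ref{geo}).
\item When $0<\lambda^*<1$ and feedback helps, $\rho=1$, so the causal gap is never exponentially small. By Theorem \ref{T2}(ii), noncausal side information can make it so.
\end{itemize}
\end{remark}

\section{Binary Examples}\label{S4}

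In all three examples $V$ is a fair bit, and channel 1 produces $Y'=X\oplus V\oplus N'$, where $N'$ is Bernoulli$(p)$ and $0<p<1/2$.

\emph{1) The example of \cite{DVZL}.} Let $Y=Y'$, and let channel 2 be binary symmetric with crossover probability $q\in(0,1/2)$. Put
\[
a_0=h(p)+h(q)-h(p*q),\qquad b_0=1-h(p*q).
\]
Every law has $T\le1-h(p)$, $L\le h(q)$ and $W\le L-H(Y|X,V,Z)=L-a_0$. A fair bit $U$ with $X=U\oplus V$ attains all three bounds. Hence (\ref{geo}) and (\ref{dual}) give
\[
C_r^{(c)}=1-h(p)-\frac{b_0}{\sum_{i=0}^{r-1}(a_0/b_0)^i}.
\]
This increases from Wyner's value $h(p*q)-h(p)$ to the value $\min\{1-h(p),h(q)\}$ of \cite{DVZL}.

\emph{2) Two rounds against infinitely many.} Now let $Y=(Y',V)$. Receiver 2 sees $Y'$ and $V$ through independent binary symmetric channels with crossover probabilities $q$ and $s$, where $b_1:=b_0-h(s)>0$. Every law has
\[
T\le1-h(p),\qquad L\le h(q)+h(s),\qquad W\le L-a_0,\qquad A\le h(s).
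\]
Take $X$ fair and independent of $V$. The causal choice $(U,K)=(X,V)$ attains the first three bounds, and the noncausal choice $(U,K)=(V,X)$ attains all four. Therefore
\[
C_r^{(c)}=1-h(p)-\frac{b_1}{\sum_{i=0}^{r-1}(a_0/b_1)^i},\qquad
C_r^{(n)}=1-h(p)-\Big[\frac{b_0}{\sum_{i=0}^{r-1}(a_0/b_0)^i}-h(s)\Big]^+ .
\]
The two agree at $r=1$ and as $r\to\infty$. For $p=q=0.1$ and $h(s)=0.2$, both have $C_1\approx0.411$ and $C\approx0.531$. Since $b_0^2/(a_0+b_0)\approx0.177<0.2$, we have $C_2^{(n)}=C$. In contrast $C_2^{(c)}\approx0.493$, and $C_r^{(c)}<C$ for all $r$.

\emph{3) The $\pi^2/r^2$ law.} Let $Y=Y'$ with causal side information. Channel 2 maps $0$ to $0$, and $1$ to a fair bit. Put $y=\Pr\{Y=1\}$ and $m(y)=I(Y;Z)=h(y/2)-y$. Then
\[
E(\lambda)=\max_{p\le y\le1-p}\,[h(y)-\lambda h(p)-(1-\lambda)m(y)].
\]
Choose $p$ with $m(y_0)<h(p)<m(1/2)$, where $y_0=1-1/\sqrt5$; for instance $h(p)=0.3$. As $\lambda$ goes from $0$ to $1$, the maximizer moves from $y_0$ to $1/2$, and $m'<0$ on $[1/2,y_0]$. At the maximizer,
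\[
E'(\lambda)=m(y)-h(p),\qquad E''(\lambda)=\frac{m'(y)^2}{|h''(y)-(1-\lambda)m''(y)|}>0 .
\]
So $E$ has a unique, interior, quadratic minimum. Optimal laws have $W\le C-H(Y|X,V,Z)<C$, so $C_1<C$ by (\ref{dual}). Thus (\ref{pi}) holds for an interval of values of $p$.

\section{Conclusion}\label{S5}

A key must exist before it is used, and this makes the secrecy capacity depend on the number of feedback rounds. For causal side information we determined the dependence completely. For noncausal side information, future states can supply the missing key, and under the assumptions of Theorem \ref{T2} we decided when finitely many rounds suffice. We have not determined $C_r^{(n)}$ for general channels, nor its rate of convergence when $\lambda^*=0$ or $\eta=0$.

\appendices

\section{Proof of Lemma \ref{L1}}\label{AA}

(a) We use the support lemma \cite{Cs}. For each $u$, reduce $K$ while preserving $p(x,v|u)$, $H(V|K,U=u)-H(Y|K,U=u)$ and $H(Y|Z,K,U=u)$. Then reduce $U$ while preserving the averages of these quantities and $H(Z|U)-H(V|U)$. This gives $|\mathcal K|\le|\mathcal X||\mathcal V|+1$ and $|\mathcal U|\le|\mathcal X||\mathcal V|+2$.

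In the causal class, first replace $K$ by $(U,K)$ and $U$ by the map $v\mapsto x(U,v)$. Then reduce only $K$, to $|\mathcal V|+1$ values. Compactness follows in both cases.

(b) Apart from terms that are affine under such mixing, $T$ equals $H(Y)$, while $W$ and $L$ equal $H(Y|Z)$. So does $T+A$ in the noncausal class, because $H(Y)-H(Z)=H(Y|Z)-H(Z|Y)$. Both $H(Y)$ and $H(Y|Z)$ are concave in $p_Y$.

(c) By (a) and (b), the pairs dominated by some $(T,L)$ form a closed convex set. The minimax theorem gives $C=\min E$. An optimal law has
\[
0\le g=\lambda^*(C-T)+(1-\lambda^*)(C-L)\le0,
\]
so both terms vanish. If $\lambda^*>0$, strict concavity of $H(Y)$ in (b) shows that all laws with $g=0$ have the same $p_Y$. They then have the same $L$, and hence the same $T$.

(d) On the compact set $\{\phi\ge0\}$, $g$ is bounded away from zero and $\phi$ is bounded.

(e) With $x_j=\ell_1+\dots+\ell_j$, we have $c_j=T+A+ax_{j-1}-(b+A)x_j$ for $j\ge1$. If all these cuts are at least $R$, induction from $x_0=0$ gives
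\[
1=x_r\le\frac{T+A-R}{b+A}\,(1+\beta+\dots+\beta^{r-1}).
\]
For $\ell_j$ proportional to $\beta^{j-1}$, the cuts $c_1,\dots,c_r$ are equal and attain this bound. Finally $c_0=T$.

\section{Direct Parts of Theorems \ref{T1} and \ref{T3}}\label{AB}

We follow the random binning method of Yassaee, Aref and Gohari, and use the following result \cite[Theorem 1]{YAG}. Consider $n$ i.i.d.\ copies of finite random variables $(D_1,\dots,D_k,O)$, and bin each $D_i^n$ independently and uniformly at rate $R_i$. Suppose that $\sum_{i\in\mathcal I}R_i<H(D_{\mathcal I}|O)$ for every nonempty $\mathcal I$. Then the bin indices become jointly uniform and independent of $O^n$, in expected total variation, as $n\to\infty$.

\subsection{Code Construction}

A \emph{pilot} is a random strategy, without a message, for $N_0$ channel uses in $r$ rounds. It obeys the encoder's constraints and makes its random choices in $m$ successive stages. At stage $s$ it draws $\Xi_s$ from a fixed kernel given its view $O_s$, which consists of everything observed or drawn so far.

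Let $D_s$ be a function of $(O_s,\Xi_s)$ that determines $D_{s-1}$, with $D_0$ constant. Let $\bar Y,\bar Z$ be the pilot's output sequences. For $0\le s\le m$ put $e_s=\sum_{i>s}H(D_i|O_i)$ and
\[
\Delta_s=H(D_s|\bar Z)+e_s-H(D_m|\bar Y),\qquad \Delta'_s=e_s-H(D_m|D_s,\bar Y).
\]
Let $C_{\rm Sh}$ be the capacity of channel 1 with causal side information \cite{Sh}. It is positive, since otherwise $Q_1$ ignores $x$ in every state of positive probability and $C=0$.

\begin{lemma}\label{L2}
Let $R,\gamma>0$. If $\Delta_s>R+\gamma$ and $\Delta'_s>-\gamma$ for all $s$, then $C_r\ge R/(N_0+\gamma/C_{\rm Sh})$.
\end{lemma}

\begin{IEEEproof}
Choose $\kappa\in(0,1)$ such that the hypotheses remain true with $\kappa e_s$ in place of $e_s$. Put $d=H(D_m|\bar Y)$. Let $\nu_s$ and $\mu_s$ be the lengths of the intersections of $[\kappa e_s,\kappa e_{s-1}]$ with $[0,d]$ and $[d,d+R]$, respectively. Since $\kappa e_0>d+R$, we have $\sum\mu_s=R$.

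Run $n$ independent copies of the pilot in parallel, stage by stage. This takes $r$ rounds. Let $S_s$ and $B_s$ be independent random bin indices of $D_s^n$, of rates $\mu_s$ and $\nu_s$. Let $B'$ be a further bin index of $D_m^n$, of rate $\gamma$. Indices of rate zero are omitted. On average over the binning, three statements hold as $n\to\infty$.
\begin{enumerate}
\item $(S_s,B_s)$ is nearly uniform and independent of $O_s^n$. This is because $\mu_s+\nu_s\le\kappa H(D_s|O_s)$.
\item All the indices together are nearly uniform and independent of $\bar Z^n$. Indeed, a set of indices containing $B'$ has total rate at most $d+R+\gamma<H(D_m|\bar Z)$. Any other set, with last stage $s$, has total rate at most $d+R-\kappa e_s<H(D_s|\bar Z)$.
\item $D_m^n$ can be decoded from $(\bar Y^n,B_1,\dots,B_m,B')$. Consider the wrong, jointly typical candidates that first differ from the truth at stage $s+1$. There are at most $2^{n(H(D_m|D_s,\bar Y)+o(1))}$ of them. Each must match indices of total rate $\gamma+\min\{d,\kappa e_s\}>H(D_m|D_s,\bar Y)$, so the union bound applies.
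\end{enumerate}

In the actual code, $S=(S_1,\dots,S_m)$ is the uniform message, and $B=(B_1,\dots,B_m)$ is independent uniform public randomness. At stage $s$ the encoder draws $\Xi_s^n$ from its conditional law given $(O_s^n,S_s,B_s)$ in the experiment above, arbitrarily if that law is undefined. By 1), changing one stage at a time changes the joint law of all variables by $o(1)$ in total variation. So 2) and 3) hold for the actual code.

Fix the binning and a value of $B$ for which the decoding error vanishes and $(S,\bar Z^n,B')$ is within $o(1)$ of a product law. The message remains uniform, and $I(S;\bar Z^n,B')=o(n)$.

Finally, extend the last round by $n\gamma/C_{\rm Sh}+o(n)$ uses and send $B'$ with an ordinary code. The outputs of these uses depend on the earlier variables only through $B'$, so the leakage remains $o(n)$.
\end{IEEEproof}

\subsection{Proof of Achievability}

We may assume that $\ell$ is rational and $\min_jc_j>0$. The pilot uses independent letters, with $N_0\ell_j$ letters of law $P_j$ in round $j$. Let $D_s$ list the $U$'s and $K$'s drawn so far and the outputs fed back so far. We use the identities
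\begin{align*}
T&=H(U,K|V)-H(U,K|Y), & L&=H(U,K,Y|Z)-H(U,K|Y),\\
W&=H(U,K|Z)-H(U,K|Y), & T+A&=H(U|Z)+H(K|U,V)-H(U,K|Y).
\end{align*}

\emph{Noncausal case.} Stage 1 draws every $U_t$ given $V_t$. Stage $j+1$, at the start of round $j$, draws $(K_t,X_t)$ given $(U_t,V_t)$ for that round. Then
\[
\Delta_0=\Delta_0'=N_0c_0,\qquad \Delta_1=N_0\sum_i\ell_i(T_i+A_i)\ge N_0c_0,\qquad \Delta_{j+1}=N_0c_j\quad(1\le j\le r).
\]
For $s\ge1$, $\Delta'_s$ is a sum of terms $I(K;Y|U)-I(K;V|U)\ge0$.

\emph{Causal case.} Stage $2t-1$ draws $U_t$. Stage $2t$ draws $K_t$ given $(U_t,V_t)$, and then $x(U_t,V_t)$ is sent. For $t$ in round $j$, $\Delta_{2t}$ is the sum of $L$ over the earlier rounds, of $W$ over round $j$ up to time $t$, and of $T$ over all later times. This expression is affine in $t$. It equals $N_0c_j$ at the end of the round, and it is at least $N_0c_{j-1}$ at the start because $L\ge W$.

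Also $\Delta_0=N_0c_0$, and $\Delta'_{2t}$ is a sum of terms $T\ge0$. The values at stage $2t-1$ differ from those at stage $2t$ by an amount bounded independently of $N_0$.

In both cases $\Delta_s\ge N_0\min_jc_j-O(1)$ and $\Delta'_s\ge-O(1)$. Apply Lemma \ref{L2} with $\gamma=O(1)$ and let $N_0\to\infty$.

\section{Converse Bounds for Noncausal Side Information}\label{AC}

\begin{lemma}\label{L3}
Consider a sequence of codes achieving $R$, and put $\ell_j=N_j/N$. There are laws $P_j$ and $P_j^\theta$ $(0\le\theta\le1)$ in $\mathcal P^{(n)}$, with the same $(X,V)$-marginal for each fixed $j$, and numbers $w_j$, such that
\begin{align}
R-o(1)&\le\min\Big\{\sum_j\ell_jT_j,\ \sum_j\ell_j\int_0^1T(P_j^\theta)\,d\theta\Big\},\label{n1}\\
R-o(1)&\le\sum_{i<j}\ell_iL_i+\ell_jw_j+\sum_{i>j}\ell_i(T_i+A_i),\qquad 1\le j\le r.\label{n2}
\end{align}
Moreover $w_j\le I(X,V;Y|Z)\le L_j$ under $P_j$. If $\eta>0$, then also
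\begin{equation}\label{n3}
w_j\le\frac1\eta\int_{1-\eta}^1W(P_j^\theta)\,d\theta .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Empty rounds may be ignored.

\emph{Part 1: the cuts.} Take the auxiliary variables of \cite{St,DVZL}, in the form $U_t=(S,V_{t+1}^N,Z^{t-1})$ and $K_t=Y^{t-1}$. Let $P_j$ be the mixture of their laws over round $j$, with the time adjoined to $U$. Put
\[
\Phi_t=I(S,V_{t+1}^N;Y^t),\qquad \Psi_t=I(S,V_{t+1}^N;Z^t).
\]
The state $V_t$ is independent of $(S,V_{t+1}^N)$, and $Z^{t-1}$ is independent of $(S,V^N,Y_t)$ given $Y^{t-1}$. So the chain rule gives
\begin{align*}
\Phi_t-\Phi_{t-1}&=I(U_t,K_t;Y_t)-I(U_t,K_t;V_t)-I(Y^{t-1};Y_t),\\
\Psi_t-\Psi_{t-1}&=I(U_t;Z_t)-I(U_t;V_t)-I(Z^{t-1};Z_t).
\end{align*}
Data processing gives $I(Z^{t-1};Z_t)\le I(Y^{t-1};Y_t)$. By Lemma \ref{L1}(b), during round $j$ the quantity $\Phi$ grows by at most $N_jT_j$, and $\Phi-\Psi$ grows by at most $N_j(T_j+A_j)$. Fano's inequality and secrecy give
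\[
\Phi_N\ge\Phi_N-\Psi_N\ge NR-o(N).
\]
This proves the first bound in (\ref{n1}).

Let $G_j=(S,V_{t_j+1}^N,Y^{t_{j-1}})$ and $w_j=I(G_j;\tilde Y_j|\tilde Z_j)/N_j$. Then
\begin{equation}\label{past}
\Phi_{t_j}-\Psi_{t_j}=I(S,V_{t_j+1}^N;Y^{t_j}|Z^{t_j})\le H(Y^{t_{j-1}}|Z^{t_{j-1}})+N_jw_j .
\end{equation}
The entropy is at most $\sum_{i<j}N_iL_i$, which proves (\ref{n2}). The chain rule, applied to a whole round, also gives
\begin{equation}\label{blk}
\Phi_{t_j}-\Phi_{t_{j-1}}\le I(G_j;\tilde Y_j)-I(G_j;\tilde V_j).
\end{equation}

\emph{Part 2: one round.} Fix $j$, write $G=G_j$, and number the times of the round $1,\dots,n$. There is no feedback within the round, so given $(G,X^n,V^n)$ the outputs follow the product channel. Hence
\[
H(Y^n|G,Z^n)\ge\sum_iH(Y_i|X_i,V_i,Z_i).
\]
Together with $H(Y^n|Z^n)\le nL_j$, this gives $w_j\le I(X,V;Y|Z)$.

Next we interpolate over random subsets, as in the area theorem for extrinsic information \cite{AKB}. Let $\mathcal B$ contain each index independently with probability $\theta$, and put
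\[
K_i^\theta=\big(G,\ \mathcal B\setminus\{i\},\ Y_{\mathcal B\setminus\{i\}},\ V_{\mathcal B^c\setminus\{i\}}\big).
\]
With $J$ uniform on $\{1,\dots,n\}$, let $P_j^\theta$ be the law of $(J,K_J^\theta,V_J,X_J,Y_J,Z_J)$. It belongs to $\mathcal P^{(n)}$.

The polynomial $\theta\mapsto H(Y_{\mathcal B},V_{\mathcal B^c}|G,\mathcal B)$ has derivative $\sum_i[H(Y_i|K_i^\theta)-H(V_i|K_i^\theta)]$. Integrating, and using $H(Y^n)\le nH(Y_J)$ and $H(V^n)=nH(V)$, we get
\[
I(G;Y^n)-I(G;V^n)\le n\int_0^1T(P_j^\theta)\,d\theta .
\]
With (\ref{blk}) this completes (\ref{n1}).

In the same way, with $\mathcal B$ of density $s$,
\[
H(Y^n|G,Z^n)=\int_0^1\sum_iH\big(Y_i\,\big|\,G,Z^n,\mathcal B\setminus\{i\},Y_{\mathcal B\setminus\{i\}}\big)\,ds .
\]
Channel 2 can be realized so that each use independently ignores its input with probability $\eta$. Let $\mathcal D$ be the set of uses that do not. Then $\mathcal B'=\mathcal B\cup\mathcal D$ has density $\theta=1-\eta(1-s)$. The variables $\mathcal B\setminus\{i\}$, $Y_{\mathcal B\setminus\{i\}}$ and $(Z_l)_{l\ne i}$ can be generated from $(\mathcal B'\setminus\{i\},Y_{\mathcal B'\setminus\{i\}})$ by independent randomization. So the $i$th summand is at least $H(Y_i|Z_i,K_i^\theta)$. Subtracting from $H(Y^n|Z^n)\le nL_j$ and changing variables gives (\ref{n3}).
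\end{IEEEproof}

\begin{IEEEproof}[Converse part of Theorem \ref{T1}]
If $V$ is a function of $Y$, then $T=I(U,K;Y|V)\le I(X;Y|V)$. Also $A\le I(U;V|Z)\le H(V|Z)$. Lemma \ref{L3} therefore bounds $R-o(1)$ by the cuts formed from (\ref{inf}). The choice $(U,K)=(V,X)$ attains (\ref{inf}) and satisfies the conditions of the direct part.
\end{IEEEproof}

\section{Proof of Theorem \ref{T2}}\label{AD}

\subsection{Converse Part}

Apply Lemma \ref{L3} with $R=C_r$, and write the left sides of (\ref{n1}) and (\ref{n2}) as $C-\epsilon$. Thus $\epsilon\to C-C_r$ as $N\to\infty$. The cut $j=r$ gives $\sum\ell_jL_j\ge C-\epsilon$. Put $g_j=g(P_j)+\int_0^1g(P_j^\theta)\,d\theta$. Since $L(P_j^\theta)=L_j$, (\ref{n1}) gives
\begin{equation}\label{gap}
\sum_j\ell_jg_j\le2\epsilon .
\end{equation}
By Lemma \ref{L1}(c),(d) and (\ref{n3}), for each $\delta>0$ there is an $M$, independent of $r$ and $N$, such that
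\begin{equation}\label{stab}
\max\{|T_j-C|,\ |L_j-L^*|,\ A_j-A^*,\ w_j-W^*\}\le\delta+Mg_j .
\end{equation}

Suppose that $C_r=C$. Insert (\ref{gap}) and (\ref{stab}) into (\ref{n2}). Let $N\to\infty$ along a subsequence on which $\ell$ converges, and then let $\delta\to0$. With $x_j=\ell_1+\dots+\ell_j$ we obtain
\[
(b^*+A^*)x_j\le A^*+(L^*-W^*)x_{j-1},\qquad x_0=0,\quad x_r=1 .
\]
For $r=1$ this says $b^*\le0$. For $b^*>0$, iteration gives (\ref{need}). Condition (\ref{need}) fails if $A^*=0$. It also fails if $A^*>0$ and $L^*=C$, because its left side is then $(b^*+A^*)(1-\beta_*^r)$.

Now let $b^*>0$ and $\lambda^*<1$, so that $L^*=C$. From $g\ge0$ and (\ref{n1}),
\[
\sum_j\ell_jL_j\le C+\frac{\lambda^*\epsilon}{1-\lambda^*}.
\]
Combining this with (\ref{n2}) gives
\[
\ell_j(L_j-w_j)\le\sum_{i>j}\ell_i(T_i+A_i-L_i)+\frac{\epsilon}{1-\lambda^*}.
\]
Put $y_j=\sum_{i>j}\ell_i$ and take $\delta<b^*/2$. By (\ref{gap}) and (\ref{stab}),
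\[
y_{j-1}\le\gamma y_j+M'\epsilon,\qquad \gamma=\frac{b^*+A^*+\delta}{b^*-2\delta}>1,
\]
with $M'$ independent of $r$ and $N$. Since $y_0=1$ and $y_r=0$, we get $1\le r\gamma^rM'(C-C_r)$. Taking $r$th roots and then letting $\delta\to0$ proves $\liminf(C-C_r)^{1/r}\ge\beta_*$. If $A^*=0$, then $\beta_*=1$ and the limit is $1$.

\subsection{Direct Part}

If $b^*\le0$, take an optimal law with $W\ge C$ and move $U$ into $K$. Theorem \ref{T1} with $r=1$ gives $C_1=C$. This is the rate of \cite{CV}.

Let $b^*>0$, and take an optimal law with $A>0$. It satisfies
\[
I(K;Y|U)-I(K;V|U)\ge I(K;Z|U)-I(K;V|U)=b+A>0 .
\]
So (\ref{geo}) is achievable, with $T=C$ and $a-b=L^*-C$.

If $L^*>C$, then $\beta>b/(b+A)$, and so $\sum_{i\ge0}\beta^i>(b+A)/A$. Hence (\ref{geo}) equals $C$ for some finite $r$. If $L^*=C$, then $\beta=b/(b+A)<1$, and (\ref{geo}) gives $C-C_r\le A\beta^r/(1-\beta^r)$.

If the law attains both $W^*$ and $A^*$, then $b=b^*$ and $\beta=\beta_*$. This proves the last assertion.

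\section{Converse Part of Theorem \ref{T3}}\label{AE}

For $i$ in round $j$, put
\[
G_j=(S,\Omega,V^{t_{j-1}},Y^{t_{j-1}}),\qquad U_i=(S,\Omega,V^{i-1},Y^{i-1}),\qquad K_i=Y_{i+1}^{t_j}.
\]
Then $U_i$ is independent of $V_i$, and $X_i$ is a function of $(U_i,V_i)$. No input of round $j$ depends on $Y_i$, so $(U_i,K_i)\to(X_i,V_i)\to Y_i\to Z_i$ is a Markov chain. Let $P_j$ be the mixture of these laws over round $j$, with the time adjoined to $U$.

With sums over round $j$, memorylessness and the independence of $V_i$ from $(G_j,V^{i-1})$ give
\begin{align*}
I(G_j;\tilde Y_j)&=I(G_j,\tilde V_j;\tilde Y_j)-\sum_iI(V_i;\tilde Y_j|G_j,V^{i-1})\\
&\le\sum_i[I(U_i,K_i,V_i;Y_i)-I(V_i;U_i,K_i,Y_i)]\\
&=\sum_i[I(U_i,K_i;Y_i)-I(U_i,K_i;V_i)]\le N_jT_j .
\end{align*}
In particular $T_j\ge0$, so $P_j\in\mathcal P^{(c)}$.

The pair $(U_i,K_i)$ contains $G_j$ and all outputs $Y_l$, $l\ne i$, of the round. Given it, the corresponding $Z_l$ are independent of $(Y_i,Z_i)$. Hence
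\[
I(G_j;\tilde Y_j|\tilde Z_j)\le\sum_i[H(Y_i|Z_i)-H(Y_i|Z_i,U_i,K_i)]\le N_jW_j .
\]
For $0\le j\le r$, Fano's inequality and secrecy give
\[
NR-o(N)\le I(S;Y^N)-I(S;Z^{t_j})=I(S;Y^{t_j}|Z^{t_j})+\sum_{k>j}I(S;\tilde Y_k|Y^{t_{k-1}}).
\]
The $k$th summand is at most $I(G_k;\tilde Y_k)\le N_kT_k$. The first term is zero for $j=0$. For $j\ge1$ it is at most $\sum_{k<j}N_kL_k+N_jW_j$, as in (\ref{past}). Thus $R\le\min_jc_j+o(1)$. With Appendix \ref{AB}, this proves the first equality in (\ref{dual}).

By Lemma \ref{L1}(a),(b), the vectors dominated by some $(c_0,\dots,c_r)$ form a closed convex set. The minimax theorem gives
\[
C_r=\min_\mu\max_{\ell,P_1,\dots,P_r}\sum_j\mu_jc_j,
\]
where $\mu$ ranges over probability vectors. With $\lambda_j=\mu_0+\dots+\mu_j$, the sum equals $\sum_j\ell_j(L_j+\lambda_{j-1}b_j-\lambda_ja_j)$. Its maximum is $\max_jF(\lambda_{j-1},\lambda_j)$. Since $a\ge0$, $F$ is nonincreasing in its second argument, so $\lambda_r=1$ may be relaxed to $\lambda_r\le1$.

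\section{Proof of Theorem \ref{T4}}\label{AF}

We have $C_1=\max\min\{T,W\}<C$. So every optimal law has $W<C$, and therefore $a,b>0$. By compactness, $b^*>0$ and $\rho>0$.

\subsection{Proof of (i)}

Apply (\ref{geo}) with $A=0$ to a law attaining $\rho$. Whether $a\ge b$ or $a<b$, it gives
\[
C-C_r\le\frac{\min\{a,b\}}{1+\rho^{-1}+\dots+\rho^{-(r-1)}}.
\]
Hence $C_r\to C$ and $\limsup(C-C_r)^{1/r}\le\rho$. For the reverse bound fix $\gamma>1/\rho$.

Suppose that $\lambda^*>0$. Where $g=0$ the law is optimal, so $a-\gamma b<0$. By compactness and Lemma \ref{L1}(d), $a-\gamma b+\delta\le Mg$ for some $\delta,M>0$. Thus for $0<x\le1/M$,
\[
F(\lambda^*-\gamma x,\lambda^*-x)=\max_P[C-g+x(a-\gamma b)]\le C-\delta x .
\]
Use $\lambda_j=\lambda^*-x_0\gamma^{-j}$ in (\ref{dual}), with $x_0=\min\{\lambda^*,1/M\}$.

Suppose instead that $\lambda^*=0$. Where $g=0$ we have $L=C$, so either the law is optimal or $b<a$. In both cases $b-\gamma a<0$. As before, there are $\delta,M>0$ with $F(x,\gamma x)\le C-\delta x$ for $0<x\le1/M$. Use $\lambda_j=x_0\gamma^{j-r}$, with $x_0=\min\{1,1/M\}$.

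In either case $C-C_r\ge\delta x_0\gamma^{-r}>0$ for all $r$. Since $\gamma>1/\rho$ was arbitrary, (i) follows.

\subsection{Proof of (ii)}

Note that
\[
F(\lambda,\lambda')=\max_P[\lambda T+(1-\lambda)L-(\lambda'-\lambda)a].
\]
Fix $0<\delta<b^*/2$. We first find a closed interval $\Lambda\subset(0,1)$, centered at $\lambda^*$, on which $E$ is $\delta$-Lipschitz and
\begin{align}
F(\lambda,\lambda')&\le E(\lambda)-(b^*-\delta)(\lambda'-\lambda)&&(\lambda,\lambda'\in\Lambda,\ \lambda\le\lambda'),\label{up}\\
F(\lambda,\lambda')&\ge E(\lambda)-(b^*+\delta)(\lambda'-\lambda)&&(\lambda\in\Lambda,\ \lambda\le\lambda').\label{low}
\end{align}
As $\lambda,\lambda'\to\lambda^*$, the maximizers of $E(\lambda)$ and of $F(\lambda,\lambda')$ approach the set $\{g=0\}$ in the coordinates of Lemma \ref{L1}(a). On that set $T=L$ and $a\ge b^*$. Since $T-L$ at a maximizer is a subgradient of $E$, the Lipschitz property and (\ref{up}) follow.

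For (\ref{low}) it suffices to find a maximizer of $E(\lambda)$ with $a\le b^*+\delta$. Take an optimal law with $a=b^*$ and $\mathcal U=\mathcal X^{\mathcal V}$, and let $\alpha^*$ be its $U$-marginal. It has $I(K;V|U,Y)=0$, since otherwise deleting $K$ would make $g$ negative. Keep its kernel $p(k|u,v)$, taking $K$ constant for unused $u$, and let the law $\alpha$ of $U$ vary.

In this family $T=I(U;Y)$. So for every $\lambda$ the family contains a maximizer of $E(\lambda)$, say with marginal $\alpha_\lambda$. Moreover $(T,L)$ depends on $\alpha$ only through the linear map $\Gamma(\alpha)=(p_Y,H(Y|U))$. By Lemma \ref{L1}(c), $\Gamma(\alpha_\lambda)\to\Gamma(\alpha^*)$ as $\lambda\to\lambda^*$.

Hoffman's bound \cite{Ho} states that the distance from a point to a nonempty polyhedron is at most a constant times the violation of its constraints, where the constant depends only on the constraint matrix. Apply it to $\alpha^*$ and the set of probability vectors with $\Gamma(\alpha)=\Gamma(\alpha_\lambda)$. It shows that we may choose $\alpha_\lambda\to\alpha^*$. Then $a\to b^*$, and (\ref{low}) follows.

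Now put $\epsilon=C-C_r>0$, $\psi=E-C+\epsilon$ and $\Theta=\int_0^1d\lambda/\psi$. Outside $\Lambda$, $\psi$ is bounded below independently of $r$. We count steps by an integral, as for the passage time near a tangent bifurcation \cite{PM}.

\emph{Upper bound on $r$.} Take a minimizing sequence $\lambda_0,\dots,\lambda_r$ in (\ref{dual}), so that $F(\lambda_{j-1},\lambda_j)\le C-\epsilon$ for all $j$. Since $a\le\log|\mathcal Y|$, step $j$ has length at least $\psi(\lambda_{j-1})/\log|\mathcal Y|$. Hence only $O(1)$ steps are not contained in $\Lambda$.

Consider a step of length $s$ contained in $\Lambda$. By (\ref{low}) and the Lipschitz property, $\psi\le(b^*+2\delta)s$ throughout the step. So the step contributes at least $1/(b^*+2\delta)$ to $\Theta$, and
\[
r\le(b^*+2\delta)\Theta+O(1).
\]

\emph{Lower bound on $r$.} Let $\hat\psi=\psi+\delta\epsilon\le(1+\delta)\psi$. Start at the left end of $\Lambda$, and from each point $\lambda$ take a step of length $s=\hat\psi(\lambda)/(b^*-\delta)$. If $r$ steps stayed in $\Lambda$, then (\ref{up}) and (\ref{dual}) would give $C_r\le C-(1+\delta)\epsilon$, which is false. So at most $r$ steps cover $\Lambda$. On the part of a step inside $\Lambda$ we have $\hat\psi\ge(b^*-2\delta)s$. Therefore
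\[
r\ge(b^*-2\delta)\int_\Lambda\frac{d\lambda}{\hat\psi}\ge\frac{b^*-2\delta}{1+\delta}\,\Theta-O(1).
\]

Letting $r\to\infty$ and then $\delta\to0$ proves (\ref{integral}). Under the quadratic hypothesis, as $\epsilon\to0$,
\[
\Theta\sim\int_{-\infty}^{\infty}\frac{dx}{\epsilon+\sigma x^2/2}=\pi\sqrt{\frac{2}{\sigma\epsilon}},
\]
and (\ref{pi}) follows.

\begin{thebibliography}{99}
\bibitem{Wy} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, 1975.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{AC} R. Ahlswede and N. Cai, ``Transmission, identification and common randomness capacities for wire-tap channels with secure feedback from the decoder,'' in \emph{General Theory of Information Transfer and Combinatorics}, LNCS 4123, 2006.
\bibitem{AFJK} E. Ardestanizadeh, M. Franceschetti, T. Javidi and Y.-H. Kim, ``Wiretap channel with secure rate-limited feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
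\bibitem{BPS} G. Bassi, P. Piantanida and S. Shamai, ``The wiretap channel with generalized feedback: Secure communication and key generation,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{DML} B. Dai, Z. Ma and Y. Luo, ``Finite state Markov wiretap channel with delayed feedback,'' arXiv:1606.06418.
\bibitem{Sh} C. E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol. 2, 1958.
\bibitem{GP} S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol. 9, 1980.
\bibitem{St} Y. Steinberg, ``Coding for the degraded broadcast channel with random parameters, with causal and noncausal side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{CV} Y. Chen and A. J. Han Vinck, ``Wiretap channel with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
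\bibitem{KDW} A. Khisti, S. Diggavi and G. Wornell, ``Secret-key agreement with channel state information at the transmitter,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 6, 2011.
\bibitem{PER} V. Prabhakaran, K. Eswaran and K. Ramchandran, ``Secrecy via sources and channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{Bu} A. Bunin, Z. Goldfeld, H. Permuter, S. Shamai, P. Cuff and P. Piantanida, ``Key and message semantic-security over state-dependent channels,'' arXiv:1708.04283.
\bibitem{CE} Y.-K. Chia and A. El Gamal, ``Wiretap channel with causal state information,'' arXiv:1001.2327.
\bibitem{HS} T. S. Han and M. Sasaki, ``Wiretap channels with causal state information: Strong secrecy,'' arXiv:1708.00422.
\bibitem{DVZL} B. Dai, A. J. Han Vinck, Z. Zhuang and Y. Luo, ``Degraded broadcast channel with side information, confidential messages and with or without noiseless feedback,'' arXiv:1201.2859.
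\bibitem{CC} A. Cohen and A. Cohen, ``Wiretap channel with causal state information and secure rate-limited feedback,'' arXiv:1308.6736.
\bibitem{QCVT} C. Qi, Y. Chen, A. J. Han Vinck and X. Tang, ``Effects of feedback on the one-sided secrecy of two-way wiretap through multiple transmissions,'' arXiv:1707.05932.
\bibitem{BGPW} M. Braverman, A. Garg, D. Pankratov and O. Weinstein, ``From information to exact communication,'' in \emph{Proc. STOC}, 2013.
\bibitem{Cs} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge Univ. Press, 2011.
\bibitem{YAG} M. H. Yassaee, M. R. Aref and A. Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014; arXiv:1203.0730.
\bibitem{AKB} A. Ashikhmin, G. Kramer and S. ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
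\bibitem{Ho} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol. 49, 1952.
\bibitem{PM} Y. Pomeau and P. Manneville, ``Intermittent transition to turbulence in dissipative dynamical systems,'' \emph{Commun. Math. Phys.}, vol. 74, 1980.
\end{thebibliography}

\end{document}
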